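# Quantifying the Internal Validity of Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poirier and Słoczyński measure the internal validity of a weighted estimand by the size of the largest subpopulation whose average effect it equals. We ask the same question about the confidence interval reported next to the estimate, in a finite sample and with no restriction on potential outcomes. Consider the ordinary $t$ interval, with critical value $c$ and $\nu$ degrees of freedom, in a balanced experiment. We show that any tail probabilities it guarantees under constant effects remain guaranteed under arbitrary heterogeneity, for a fixed subpopulation that makes up at least a share $\nu/(\nu+c^2)$ of the units. For one-sided bounds, this share cannot be improved in general. With matched pairs, a 95% interval leaves out fewer than six pairs at every sample size, and no bounded interval can leave out fewer than four. With unequal propensity scores, the guaranteed share is multiplied by four times the average conditional variance of treatment. We also treat Anderson–Rubin sets and general weighted estimands.

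## 1 Introduction

Regression intervals were designed for constant treatment effects, but they are routinely reported when effects vary. Their usual defense is asymptotic, and it requires that no unit have an unusually large outcome. The data cannot verify this condition, because half of the potential outcomes are never seen. Without some such condition, no bounded interval covers the average treatment effect (ATE) at conventional levels, even in a randomized experiment.

Poirier and Słoczyński (2026), henceforth PS, respond to a similar difficulty with estimands. An estimand that differs from the ATE may still be the average effect in a subpopulation, and their measure of internal validity (MIV) is the largest share that this subpopulation can have. For ordinary least squares (OLS) under unconfoundedness, it equals $4\,\mathbb E[\operatorname{var}(D\mid X)]$ when $1/2$ is in the support of the propensity score. Their measure describes a probability limit. We ask how large a subpopulation is represented by the interval that a researcher actually reports.

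To describe the answer, regress an outcome on a binary treatment and stratum indicators in a sample of $n$ units. Let $p_i$ be the treated fraction in the stratum of unit $i$. Form the classical interval $\widehat\beta\pm c\,\mathrm{SE}$, with $c$ chosen so that each tail has error probability at most $\alpha/2$ whenever effects are constant. Our main result is that, for *any* potential outcomes, this interval contains with probability at least $1-\alpha$ the average effect in a subpopulation of share at least

$$
\frac4n\sum_{i=1}^n p_i(1-p_i)\;\times\;\frac{\nu}{\nu+c^2}, \tag{1.1}
$$

where $\nu$ is the residual degrees of freedom. The first factor is the sample version of the PS measure. The second is the entire cost of moving from the estimand to the interval. There is no remainder term and no moment condition.

In a balanced experiment the first factor is one, so about $c^2$ units, or $c^2$ pairs in a paired design, are left out. In this case the subpopulation can also be chosen not to depend on the realized assignment.

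### Implications for Empirical Practice

With $J\ge 6$ matched pairs, the usual paired $t$ interval with critical value $2.42\sqrt{(J-1)/(J-2.42^2)}$ is a valid 95% interval for a subpopulation that omits a total weight of fewer than six pairs. The increase from 1.96 guards against nonnormality and is calibrated under constant effects. Heterogeneity requires no further widening. Like the PS diagnostic, (1.1) can be computed without outcome data.

### Literature Review

Efron (1969) reduced the size of the $t$ test under symmetry to a tail bound for sums of random signs, and Bentkus and Dzindzalieva (2015) give the sharp Gaussian comparison for such sums. In experiments, these results apply to constant effects. Walther (2021) allows unequal centers of symmetry in tail bounds for empirically centered sums. Studentized randomization tests accommodate heterogeneity asymptotically (Wu and Ding, 2021), and Chen, Kiesel, and Woody (2026) show how studentized intervals can fail when a few units dominate. The finite-sample intervals of Sandoval et al. (2026) and Freidling (2026) require bounded outcomes.

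The closest earlier result is due to Caughey et al. (2023). They show that many lower confidence bounds derived under constant effects remain valid for the *largest* individual effect, that is, for a subpopulation of one unit. They, and Du and Li (2026), also give inference on quantiles of effects. For $t$ intervals in balanced designs, we raise the size of the subpopulation from one unit to all but a bounded number. Unlike trimming (Crump et al., 2009), this requires no change to the estimator.

Our proof uses the variance weights of Angrist (1998), which are the overlap weights of Li, Morgan, and Zaslavsky (2018). It also uses the convex hull of an event, a device familiar from Talagrand (1995). To our knowledge, their combination is new.

### Plan of the Paper and Notation

Section 2 presents an example. Section 3 proves a representation for a general class of confidence sets. Section 4 derives (1.1) and studies its sharpness. Section 5 gives applications, and Section 6 concludes. Proofs are in the Appendix.

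We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $\overline\Phi$ for the standard normal upper tail.

## 2 Motivating Example

Take $J$ pairs, and let an independent fair coin select the treated member of each. Let $\Delta_j$ be the treated-minus-control difference in pair $j$. For $z^2<J$, the paired $t$ interval with $c=z\sqrt{(J-1)/(J-z^2)}$ consists of the values $t$ for which

$$
\Big|\sum_j(\Delta_j-t)\Big|\le z\Big(\sum_j(\Delta_j-t)^2\Big)^{1/2}.
$$

If every effect equals $t$, the terms $\Delta_j-t$ are fixed numbers with independent random signs. Known bounds then give coverage of at least 95% at $z=2.42$.

Now let all potential outcomes be zero, except that one unit is badly harmed if treated. With probability $1/2$ that unit is untreated, the interval is $\{0\}$, and the ATE is missed whatever the critical value. The same example defeats any subpopulation chosen without reference to the potential outcomes.

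Placing one such unit in each of four pairs hides all four with probability $1/16>0.05$. A 95% guarantee must therefore be allowed to leave out four pairs. It is less clear that any bounded number suffices, since effects can be spread over many scales and aligned with the outcome levels in any way. We show that $z^2<5.86$ pairs always suffice.

## 3 Causal Representation of Confidence Sets

### 3.1 Preliminaries

The population consists of $n$ units with arbitrary fixed potential outcomes $y_i(0),y_i(1)\in\mathbb R$ and effects $\tau_i=y_i(1)-y_i(0)$. Only the assignment $D\in\{0,1\}^n$ is random, and we call its distribution the design. We observe $D$ and $Y=Y(D)$, where $Y_i(d)=y_i(d_i)$.

A *subpopulation* is a nonzero vector of inclusion probabilities $w\in[0,1]^n$. Its size and average effect are

$$
|w|=\sum_i w_i,\qquad \tau(w)=\frac{\sum_i w_i\tau_i}{|w|}.
$$

These are the regular subpopulations of PS when the covariate is the unit's label. If an estimand takes the value $t$, its MIV given the effects is the largest $|w|/n$ with $\tau(w)=t$. For $0<m\le n$, the values $\tau(w)$ with $|w|\ge m$ form an interval, which we denote by $[\underline\tau_m,\overline\tau_m]$.

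**Definition 3.1 (Internal Validity of a Confidence Set).** For a confidence set $C=C(D,Y)$, let $\mathrm{MIV}_\alpha(C)$ be the supremum of $m/n$ over all $m$ such that

$$
\mathbb P\big(C\cap[\underline\tau_m,\overline\tau_m]\ne\emptyset\big)\ge1-\alpha\quad\text{for all potential outcomes.}
$$

Set $\mathrm{MIV}_\alpha(C)=0$ if there is no such $m$.

This definition lets the represented subpopulation vary with $D$. For balanced designs we prove the stronger statement that one nonrandom subpopulation is covered. In either case the subpopulation is latent, which Section 2 shows to be unavoidable.

### 3.2 Existence of a Causal Representation

Fix $p\in\mathbb R^n$ and a nonempty compact convex set $K=-K\subset\mathbb R^n$. Let $h(u)=\max_{x\in K}x'u$. Every seminorm has this form. We study the confidence set

$$
C_h=\{t:\ |(D-p)'(Y-tD)|\le h(Y-tD)\}.
$$

Let $E_+(t)$ be the set of assignments at which $(D-p)'(Y-tD)>h(Y-tD)$. Let $E_-(t)$ be the set at which $(D-p)'(Y-tD)<-h(Y-tD)$.

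**Assumption 3.1 (Calibration).** For some $\alpha\in(0,1)$ and every $u\in\mathbb R^n$, $\mathbb P\big((D-p)'u>h(u)\big)\le\alpha/2$.

If all effects equal $t$, then $Y-tD=y(0)$ is an arbitrary fixed vector. Assumption 3.1 thus says exactly that each tail of $C_h$ is valid under constant effects.

Let $Q=(p+K)\cap[0,1]^n$. The proof below shows that this set is nonempty. We regard $q\in Q$ as a perturbed vector of propensity scores and define its overlap subpopulation by

$$
w_i^q=4q_i(1-q_i).
$$

**Theorem 3.1.** Suppose Assumption 3.1 holds and $|w^q|>0$ for all $q\in Q$. Then, for any potential outcomes:

1. $\mathbb P(E_+(t))\le\alpha/2$ if $t\ge\max_{q\in Q}\tau(w^q)$, and $\mathbb P(E_-(t))\le\alpha/2$ if $t\le\min_{q\in Q}\tau(w^q)$.
2. With probability at least $1-\alpha$, $C_h$ contains $\tau(w^q)$ for some $q\in Q$. Hence $\mathrm{MIV}_\alpha(C_h)\ge\min_{q\in Q}|w^q|/n$.
3. If $p_i=1/2$ for all $i$, there is a nonrandom $q\in Q$ with $\mathbb P(\tau(w^q)\in C_h)\ge1-\alpha$.

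For intuition, suppose $E_+(t)$ has probability above $\alpha/2$. It cannot be separated from $p+K$ by a hyperplane, because it would then lie inside a rejection region for a problem with constant effects. Some lottery over the assignments in $E_+(t)$ therefore has propensity scores $q\in Q$. Under that lottery, $(D-q)'(Y-tD)$ is always positive. By Angrist's calculation its mean is $\sum_iq_i(1-q_i)(\tau_i-t)$, so $\tau(w^q)>t$.

## 4 Quantifying the Internal Validity of the OLS Interval

### 4.1 A Lower Bound

Consider the regression of $Y$ on $D$ and a nonrandom matrix of controls $X$.

**Assumption 4.1 (Controls Fixed by Design).** The columns of $X$ span the constant vector, $X'D$ is nonrandom, $D$ is not in the span of $X$, and $\nu=n-\operatorname{rank}(X)-1\ge1$.

This covers complete randomization with an intercept, as well as stratified and paired designs with stratum indicators. The assignment need not be uniform, so rerandomized versions of these designs are included.

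Let $M$ project onto the orthogonal complement of the span of $X$. The fitted values $p=D-MD$ are nonrandom, and so is

$$
V=\|D-p\|^2=D'D-p'p=\sum_ip_i(1-p_i).
$$

We call the design *balanced* if $p_i=1/2$ for all $i$. With RSS denoting the residual sum of squares, let

$$
\widehat\beta=\frac{(D-p)'Y}{V},\qquad \mathrm{SE}^2=\frac{\mathrm{RSS}}{\nu V},\qquad C_{\rm OLS}=[\widehat\beta-c\,\mathrm{SE},\ \widehat\beta+c\,\mathrm{SE}].
$$

In balanced completely randomized experiments and in paired experiments, SE coincides with Neyman's standard error.

**Theorem 4.1.** Suppose Assumption 4.1 holds. Let $c>0$ and $\alpha\in(0,1)$ be such that $\mathbb P(\widehat\beta-c\,\mathrm{SE}>t)\le\alpha/2$ whenever all effects equal $t$. Put

$$
m=4V\,\frac{\nu}{\nu+c^2}.
$$

Then, for any potential outcomes:

1. $\mathbb P(\widehat\beta-c\,\mathrm{SE}>\overline\tau_m)\le\alpha/2$ and $\mathbb P(\widehat\beta+c\,\mathrm{SE}<\underline\tau_m)\le\alpha/2$.
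2. $\mathrm{MIV}_\alpha(C_{\rm OLS})\ge m/n$.
3. If the design is balanced, there is a nonrandom subpopulation $w$ with
$$
\frac{|w|}{n}\ge\frac{\nu}{\nu+c^2}\qquad\text{and}\qquad\mathbb P\big(\tau(w)\in C_{\rm OLS}\big)\ge1-\alpha.
$$

The fraction lost, $\rho^2=c^2/(\nu+c^2)$, is the partial $R^2$ at which the treatment coefficient becomes just significant.

The proof also describes who is represented. It yields subpopulations $w^q$ with $\|q-p\|\le\rho\sqrt V$. When $p\in[0,1]^n$, we have $|w_i^q-w_i^p|\le4|q_i-p_i|$, and so $n^{-1}\sum_i|w_i^q-w_i^p|\le2\rho$. The interval therefore speaks for nearly the same units as the variance-weighted estimand $\tau(w^p)$.

### 4.2 Upper Bounds

We first record the argument of Section 2 in general form. It is the familiar construction behind impossibility results such as that of Bahadur and Savage (1956), and serves as a benchmark.

**Proposition 4.1.** Suppose some set of $s$ units receives a particular pattern of treatments with probability at least $\gamma$. Let $C$ be any confidence set that is always bounded below. For every $m\in(n-s,n]$, there are potential outcomes with $\mathbb P(\inf C>\overline\tau_m)\ge\gamma$. In particular, $\mathrm{MIV}_\alpha(C)\le1-s/n$ if $\gamma>\alpha$.

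Both factors in (1.1) are needed.

**Proposition 4.2 (Sharpness).**

1. For any integers $3\le k<J$, there is a balanced design on $J$ pairs with the following property. For $c^2=(J-1)k/(J-k)$ and some $\alpha$, the hypotheses of Theorem 4.1 hold, and its first conclusion fails for every larger value of $m$.
2. Let $X$ consist of stratum indicators, and let $n_*$ units belong to strata with $p_i=1/2$. If Assumption 4.1 holds and $4Vc^2<\nu n_*$, then
$$
\mathrm{MIV}_\alpha(C_{\rm OLS})\le\frac{4V}{n}\left(1-c\sqrt{\frac{4V}{\nu n_*}}\right)^{-1}.
$$

Suppose that $c$ is calibrated as in Theorem 4.1, that $c$ and $n/\nu$ stay bounded, and that $n_*\to\infty$. Then the internal validity of the interval is asymptotically equivalent to $4V/n$, the PS measure for the estimand.

## 5 Applications to Common Designs and Estimands

### 5.1 Matched Pairs

Return to the design of Section 2. Let $\overline\Delta$ be the mean of the pair differences, and let $e_j=\Delta_j-\overline\Delta$.

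**Proposition 5.1.** For any potential outcomes, each interval below covers the average effect in a nonrandom subpopulation $w$ with probability at least 0.95.

1. For $J\ge6$, the interval $C_{\rm OLS}$ with $c=2.42\sqrt{(J-1)/(J-2.42^2)}$. Here $|w|/n\ge1-5.86/J$.
2. For $J>25$, the interval
$$
\overline\Delta\pm\frac{1.96\,\|e\|+15\,\|e\|_\infty}{J-1.96\sqrt J-15}.
$$
Here $|w|/n\ge1-25/J$.

By Proposition 4.1, the first interval satisfies

$$
1-5.86/J\ \le\ \mathrm{MIV}_{0.05}(C_{\rm OLS})\ \le\ 1-4/J,
$$

and the upper bound applies to every bounded interval. We do not determine the exact constant, but the $t$ interval is within two pairs of the best possible. The second interval gives up more pairs. In exchange, its length is asymptotically that of the conventional 95% interval whenever $J\to\infty$ and $\|e\|_\infty/\|e\|\to0$.

**Remark 5.1 (Unequal Centers of Symmetry).** Let $\Delta_1,\dots,\Delta_J$ be independent estimates, each symmetric about its own center $\theta_j$. Conditionally on the distances $b_j=|\Delta_j-\theta_j|$, they are distributed as the differences in a paired experiment: give pair $j$ untreated outcomes $(b_j,0)$ and common effect $\theta_j$. With probability at least 0.95, the first interval therefore contains $\sum_jw_j\theta_j/\sum_jw_j$ for some $w\in[0,1]^J$ with $\sum_jw_j\ge J-5.86$.

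Theorem 3.1 uses the convexity of the critical value $h$. Fisher's permutation test based on $\overline\Delta$ is exact under constant effects, but the corresponding conclusion fails for it.

**Proposition 5.2.** For every integer $k\ge0$ and all sufficiently large $J$, there are potential outcomes for which, with probability at least $7/256>0.027$, the one-sided permutation test at level 0.025 rejects every $t\le\overline\tau_{n-2k}$.

### 5.2 Unconfoundedness

Consider a random sample with discrete covariates under unconfoundedness, with unknown propensity scores. Condition on the covariates, the potential outcomes, and the number treated in each stratum. Treatment is then completely randomized within strata and independent across them, so our results apply to the sampled units.

Let $\kappa$ be the largest value of $(n_s-1)/(n_s-H_{n_s})$ over strata containing both treated and untreated units. Here $n_s$ is the stratum size and $H_N=\sum_{j\le N}1/j$. The constant $\kappa$ is at most 2, and it is close to 1 when these strata are large.

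**Proposition 5.3.** Let $k=2\kappa\log(2/\alpha)$. Suppose $4V>k$ and $\nu\ge1$. The regression on $D$ and stratum indicators, with $c^2=\nu k/(4V-k)$, satisfies the conclusions of Theorem 4.1 with $m=4V-k$.

At the 95% level and with large strata, about 7.4 units are lost relative to the size $4V$ of the variance-weighted subpopulation. No overlap condition is needed beyond $4V>k$.

### 5.3 Instrumental Variables

Now let $D$ be a randomized instrument and let $T_i=T_i(D_i)\in\{0,1\}$ be the treatment taken. Assume exclusion, $Y_i=y_i(T_i)$, and monotonicity, $T_i(1)\ge T_i(0)$. Let $n_C$ be the number of compliers. The Anderson–Rubin (1949) set $C_{\rm AR}$ consists of the values $t$ for which $C_{\rm OLS}$, computed with outcome $Y-tT$, contains zero.

**Proposition 5.4.** Suppose the design is balanced, the hypotheses of Theorem 4.1 hold, and $n_C>nc^2/(\nu+c^2)$. Then there is a nonrandom subpopulation $w$ of the compliers such that

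$$
|w|\ge n_C-\frac{nc^2}{\nu+c^2}\qquad\text{and}\qquad\mathbb P(\tau(w)\in C_{\rm AR})\ge1-\alpha.
$$

The number of compliers left out does not depend on the strength of the instrument. In a paired design at the 95% level, it is below twelve.

### 5.4 General Weighted Estimands

If no stratum is close to balanced, $4V/n$ can be well below the PS measure. A different confidence set recovers that measure, up to a bounded number of units, for any nonnegative weights.

Let $a_i\ge0$ be nonrandom weights that average to one. PS show that the estimand $n^{-1}\sum_ia_i\tau_i$ has MIV equal to $1/a_{\max}$ under unrestricted heterogeneity. Define the inverse probability scores $\psi_i=(D_i-p_i)Y_i/[p_i(1-p_i)]$ and the set

$$
C_a=\Big\{t:\ \Big|\sum_ia_i(\psi_i-t)\Big|\le z\Big(\sum_ia_i^2(\psi_i-t)^2\Big)^{1/2}\Big\}.
$$

**Proposition 5.5.** Suppose $p_i\in[\pi,1-\pi]$ for some $\pi>0$, and $\mathbb P((D-p)'u>r\|u\|)\le\alpha/2$ for all $u$. With $z=r(1-\pi)/\pi^2$,

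$$
\mathrm{MIV}_\alpha(C_a)\ge\frac1{a_{\max}}-\frac{r^2}{\pi^2n}.
$$

In the designs of Section 5.2, one may take $r^2=\kappa\log(2/\alpha)/2$. The set $C_a$ is a bounded interval once $n>z\|a\|$. Its critical value is conservative away from $\pi=1/2$, and we do not claim that it is sharp.

## 6 Conclusion

The subpopulation interpretation of weighted estimands extends to the intervals reported with them. For the ordinary $t$ interval in a balanced experiment, unrestricted heterogeneity costs no coverage once a share $c^2/(\nu+c^2)$ of the units may be left out. Our results concern the units in the study and controls that the design holds fixed. They do not cover extrapolation to a superpopulation or regression adjustment for other covariates.

## Appendix A: Proofs

**Lemma A.1.** Suppose Assumption 3.1 holds and $E\subseteq\{0,1\}^n$ has probability greater than $\alpha/2$. Then there is a probability distribution $\lambda$ on $E$ whose mean $q=\sum_{d\in E}\lambda_dd$ lies in $Q$. For any potential outcomes and every $i$,

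$$
\sum_{d\in E}\lambda_d(d_i-q_i)Y_i(d)=q_i(1-q_i)\tau_i. \tag{A.1}
$$

*Proof.* Suppose the compact convex sets $\operatorname{conv}(E)$ and $p+K$ are disjoint. Strict separation gives a vector $u$ with $u'd>u'p+h(u)$ for every $d\in E$. Then $\mathbb P(E)\le\alpha/2$ by Assumption 3.1, a contradiction. Thus some $q\in\operatorname{conv}(E)\subseteq[0,1]^n$ lies in $p+K$.

Under $\lambda$, the coordinate $d_i$ equals one with probability $q_i$. The left side of (A.1) is therefore $q_i(1-q_i)y_i(1)-(1-q_i)q_iy_i(0)$. ∎

**Proof of Theorem 3.1.** Lemma A.1 with $E=\{0,1\}^n$ shows that $Q$ is nonempty. Since $Q$ is compact and convex and $q\mapsto\tau(w^q)$ is continuous, its image is an interval $I=[\underline t,\overline t]$. Write $Y^t(d)=Y(d)-td$. This adjusted outcome has potential values $y_i^t(0)=y_i(0)$ and $y_i^t(1)=y_i(1)-t$, and effects $\tau_i-t$.

*Part 1.* Suppose $\mathbb P(E_+(t))>\alpha/2$, and take $\lambda$ and $q$ from Lemma A.1. Since $q-p\in K$, every $d\in E_+(t)$ satisfies

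$$
(d-p)'Y^t(d)>h(Y^t(d))\ge(q-p)'Y^t(d).
$$

Hence $(d-q)'Y^t(d)>0$. Averaging over $\lambda$ and applying (A.1) to $Y^t$ gives

$$
\sum_iq_i(1-q_i)(\tau_i-t)>0.
$$

So $t<\tau(w^q)\le\overline t$. Changing the signs of the outcomes and of $t$ gives the claim for $E_-(t)$.

*Part 2.* By part 1, $D\notin E_+(\overline t)\cup E_-(\underline t)$ with probability at least $1-\alpha$. Fix such a $D$. The sets $\{t\in I:D\in E_+(t)\}$ and $\{t\in I:D\in E_-(t)\}$ are open in $I$ by continuity. They are disjoint because $h\ge0$, and neither equals $I$. Since $I$ is connected, some $t\in I$ lies in neither. This $t$ belongs to $C_h$.

*Part 3.* Let $I_\pm=\{t\in I:\mathbb P(E_\pm(t))>\alpha/2\}$. There are finitely many assignments and the defining inequalities are strict, so $E_\pm(t)\subseteq E_\pm(t')$ for $t'$ near $t$. Thus $I_+$ and $I_-$ are open in $I$. By part 1, neither equals $I$.

We claim that they are disjoint. Suppose $t$ belongs to both. Lemma A.1 gives distributions $\lambda^\pm$ on $E_\pm(t)$ with means $q^\pm\in Q$. Since $K=-K$, we have $p-q^-\in K$. Every $d\in E_+(t)$ therefore satisfies $(d-p)'Y^t(d)>(p-q^-)'Y^t(d)$. Because $2p=\mathbf 1$, this reads $(d-\mathbf 1+q^-)'Y^t(d)>0$. Averaging over $\lambda^+$ gives

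$$
\sum_i\Big[q_i^+q_i^-\,y_i^t(1)-(1-q_i^+)(1-q_i^-)\,y_i^t(0)\Big]>0. \tag{A.2}
$$

Likewise, every $d\in E_-(t)$ satisfies $(d-p)'Y^t(d)<-(q^+-p)'Y^t(d)$, that is, $(d-\mathbf 1+q^+)'Y^t(d)<0$. Averaging over $\lambda^-$ shows that the sum in (A.2) is negative, a contradiction.

By connectedness, some $t\in I$ lies outside $I_+\cup I_-$. It is nonrandom, equals $\tau(w^q)$ for some $q\in Q$, and satisfies $\mathbb P(t\notin C_h)\le\alpha$. ∎

**Proof of Theorem 4.1.** Let $\rho^2=c^2/(\nu+c^2)$ and $K=\{x:Mx=x,\ \|x\|\le\rho\sqrt V\}$. Then $h(u)=\rho\sqrt V\|Mu\|$. Least squares algebra gives

$$
(D-p)'(Y-tD)=V(\widehat\beta-t),\qquad\|M(Y-tD)\|^2=\mathrm{RSS}+V(\widehat\beta-t)^2.
$$

Hence $t\in C_h$ if and only if $(1-\rho^2)V(\widehat\beta-t)^2\le\rho^2\,\mathrm{RSS}$, which is $|\widehat\beta-t|\le c\,\mathrm{SE}$. So $C_h=C_{\rm OLS}$ and $E_\pm(t)=\{\pm(\widehat\beta-t)>c\,\mathrm{SE}\}$. Applying the hypothesis on $c$ to $y(0)=y(1)=u$ verifies Assumption 3.1.

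Let $q=p+x\in Q$. The vector $\mathbf 1-2p$ lies in the span of $X$, so it is orthogonal to $x$. Therefore

$$
\sum_iq_i(1-q_i)=V+(\mathbf 1-2p)'x-\|x\|^2=V-\|x\|^2\ge V(1-\rho^2).
$$

Thus $|w^q|\ge m>0$ and $\tau(w^q)\in[\underline\tau_m,\overline\tau_m]$ for all $q\in Q$. The three claims follow from the three parts of Theorem 3.1, using $4V=n$ in the balanced case. ∎

**Proof of Proposition 4.1.** Let $S$ be the set of units and $(d_i)_{i\in S}$ the pattern. For $i\in S$, set $y_i(d_i)=0$ and choose the other potential outcome so that $\tau_i=-B<0$. Set all remaining potential outcomes to zero.

When the pattern occurs, $Y=0$. There are finitely many assignments, so on this event $\inf C$ is bounded below by a constant that does not depend on $B$. Any $w$ with $|w|\ge m$ puts weight at least $m-n+s$ on $S$. Hence $\overline\tau_m\le-B(m-n+s)/n$. Take $B$ large. ∎

**Notation for pairs.** Let $\varepsilon_j=1$ if the first member of pair $j$ is treated, and $\varepsilon_j=-1$ otherwise. For $u\in\mathbb R^n$, let $\delta_j(u)$ be its first entry in pair $j$ minus its second. With pair indicators as controls,

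$$
\nu=J-1,\qquad V=J/2,\qquad (D-p)'u=\tfrac12\varepsilon'\delta(u),\qquad\|Mu\|^2=\tfrac12\|\delta(u)\|^2.
$$

If $c^2=(J-1)z^2/(J-z^2)$, then $\rho^2=z^2/J$ and $m=n-2z^2$. The hypothesis of Theorem 4.1 becomes

$$
\mathbb P(\varepsilon'\delta>z)\le\alpha/2\quad\text{for all unit vectors }\delta\in\mathbb R^J. \tag{A.3}
$$

**Proof of Proposition 4.2.** *Part 1.* Here $z=\sqrt k$. Choose $\gamma\in(2e^{-k/2},1/2]$, which is possible since $k\ge3$. Let the first $k$ signs be all $+1$ with probability $\gamma$, all $-1$ with probability $\gamma$, and independent and fair otherwise. Let the remaining signs be independent and fair, and independent of the first $k$.

Fix a unit vector $\delta$. Put $A=|\sum_{j\le k}\delta_j|\le\sqrt k$ and $R=\sum_{j>k}\varepsilon_j\delta_j$. On one of the first two branches, $\varepsilon'\delta=A+R$. This exceeds $\sqrt k$ only if $R>0$, which has probability at most $1/2$. On the other, $\varepsilon'\delta\le R$. On that branch and on the independent branch, Hoeffding's inequality bounds the probability of exceeding $\sqrt k$ by $e^{-k/2}$.

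So (A.3) holds with $\alpha/2=\gamma/2+e^{-k/2}<\gamma$. Now apply Proposition 4.1 to the $2k$ units in the first $k$ pairs. For every $m>n-2k$, there are potential outcomes for which the lower endpoint exceeds $\overline\tau_m$ with probability at least $\gamma>\alpha/2$.

*Part 2.* Let $y(0)=0$. Let $\tau_i=1$ in the strata with $p_i=1/2$, and $\tau_i=0$ elsewhere. For every assignment, $\widehat\beta=n_*/(4V)$ and $\mathrm{RSS}\le\|MY\|^2=n_*/4$. Hence

$$
\widehat\beta-c\,\mathrm{SE}\ge\frac{n_*}{4V}\left(1-c\sqrt{\frac{4V}{\nu n_*}}\right)>0.
$$

Since $\overline\tau_m\le n_*/m$, the interval can meet $[\underline\tau_m,\overline\tau_m]$ only if $m/n$ satisfies the stated bound. ∎

**Proof of Proposition 5.1.** *Part 1.* Bentkus and Dzindzalieva (2015) prove that, for independent fair signs and any unit vector $\delta$,

$$
\mathbb P(\varepsilon'\delta\ge z)\le\frac{\overline\Phi(z)}{4\overline\Phi(\sqrt2)}\le3.18\,\overline\Phi(z).
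$$

Since $\overline\Phi(2.42)<0.00777$, (A.3) holds with $z=2.42$ and $\alpha=0.05$. Apply part 3 of Theorem 4.1, and note that $z^2<5.86$.

*Part 2.* Use the seminorm $h(u)=(1.96\|\delta(u)\|+15\|\delta(u)\|_\infty)/2$, with $K=\{x:x'u\le h(u)\text{ for all }u\}$. Assumption 3.1 with $\alpha=0.05$ requires that

$$
\mathbb P(\varepsilon'\delta>1.96+15b)\le0.025
$$

for every unit vector $\delta$, where $b=\|\delta\|_\infty$. If $b\ge b_0=0.46/15$, this follows from part 1. Otherwise we use the Berry–Esseen theorem for independent summands with constant 0.56 (Shevtsova, 2010). Since $\sum_j|\delta_j|^3\le b$, the probability is at most $\overline\Phi(1.96+15b)+0.56b$. This function is convex on $[0,b_0]$. It is below 0.025 at zero and below $0.00777+0.01718<0.025$ at $b_0$, so the requirement holds.

Let $q=p+x\in Q$ and $g=\delta(x)$. Since $h$ vanishes on vectors that are constant within pairs, the entries of $x$ in pair $j$ are $g_j/2$ and $-g_j/2$. Also $\|g\|_\infty\le1$, because $q\in[0,1]^n$. The inequality $x'x\le h(x)$ gives $\|g\|^2\le1.96\|g\|+15$, so $\|g\|<5$. Hence $|w^q|=n-2\|g\|^2>n-50$, and part 3 of Theorem 3.1 applies to $C_h$.

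Finally, if $t\in C_h$, the triangle inequality gives

$$
J|\overline\Delta-t|\le1.96\big(\|e\|+\sqrt J\,|\overline\Delta-t|\big)+15\big(\|e\|_\infty+|\overline\Delta-t|\big).
$$

So $C_h$ is contained in the stated interval. ∎

**Proof of Proposition 5.2.** The permutation $p$-value for $t$ is the probability that a uniformly random set $A\subseteq\{1,\dots,J\}$ satisfies $\sum_{j\in A}(\Delta_j-t)\le0$. It is nondecreasing in $t$.

As in Remark 5.1, we can arrange that $\Delta_j=\theta_j+\varepsilon_jb_j$, where $\theta_j$ is the effect for both members of pair $j$. Take five pairs with $(\theta_j,b_j)=(0,100)$, followed by one pair each with $(0,10)$, $(0,1)$, and $(1,1)$. Give each of the other $N=J-8$ pairs the values $(-1/(N-k),0)$. Then $\overline\tau_{n-2k}=0$, so it suffices to study rejection at $t=0$. The contribution of the last $N$ pairs to $\sum_{j\in A}\Delta_j$ lies in $[-2,0]$ for large $N$, and it tends to $-1/2$ in probability.

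Suppose $\Delta_1=\dots=\Delta_5=100$, an event of probability $1/32$. Any $A$ with a nonpositive sum must omit these five pairs. If $\Delta_6=10$, it must omit the sixth as well, so the $p$-value is at most $1/64$. If $\Delta_6=-10$, the $p$-value tends to $(1+f)/64$, where $f$ is the fraction of subsets of $\{7,8\}$ whose sum is at most $1/2$. We have $f\le1/2$ when $(\Delta_7,\Delta_8)$ is $(1,0)$, $(1,2)$, or $(-1,2)$. In these cases the limit is at most $3/128<0.025$.

For large $J$, the rejection probability is therefore at least $\frac1{32}\left(\frac12+\frac12\cdot\frac34\right)=\frac7{256}$. ∎

**Proof of Proposition 5.3.** Theorem 4 of Barber (2024) states that, for exchangeable $Z_1,\dots,Z_N\in[-1,1]$ with $N\ge2$ and average $\overline Z$, and for any $u\in\mathbb R^N$,

$$
\mathbb E\exp\Big(\sum_iu_i(Z_i-\overline Z)\Big)\le\exp\Big(\frac{N-1}{N-H_N}\cdot\frac{\|u\|^2}{2}\Big).
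$$

Apply this to $Z_i=2D_i-1$ in each stratum that contains both treatments. The other strata contribute nothing to $(D-p)'u=(D-p)'Mu$. Independence across strata gives $\mathbb E\exp(\ell(D-p)'u)\le\exp(\kappa\ell^2\|Mu\|^2/8)$ for all $\ell$. By Chernoff's bound,

$$
\mathbb P\big((D-p)'u>r\|Mu\|\big)\le e^{-2r^2/\kappa}.
$$

The stated $c$ gives $\rho^2V=k/4$. At $r^2=k/4$, the right side equals $\alpha/2$. So Theorem 4.1 applies, with $m=4V(1-\rho^2)=4V-k$. ∎

**Proof of Proposition 5.4.** Let $G_i=T_i(1)-T_i(0)$ indicate compliers, and take $K$ from the proof of Theorem 4.1. For $q\in Q$, put $\widetilde w_i^q=G_iw_i^q$. Then

$$
|\widetilde w^q|\ge n_C-\sum_i(1-w_i^q)\ge n_C-n\rho^2>0.
$$

Redefine $Y_i^t(d)=y_i(T_i(d_i))-tT_i(d_i)$. This depends on $d$ only through $d_i$, is continuous in $t$, and has effect $G_i(\tau_i-t)$. Moreover, $t\in C_{\rm AR}$ if and only if $|(D-p)'Y^t(D)|\le h(Y^t(D))$.

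The argument for part 1 of Theorem 3.1 now shows that $\mathbb P(E_+(t))>\alpha/2$ implies $\tau(\widetilde w^q)>t$ for some $q\in Q$, and symmetrically for $E_-(t)$. The argument for part 3 then applies unchanged with $I=\{\tau(\widetilde w^q):q\in Q\}$. ∎

**Proof of Proposition 5.5.** Let $m=n/a_{\max}-r^2/\pi^2$. We may assume that $m>0$. Put $v_i=p_i(1-p_i)$ and $Y_i^t(d)=Y_i(d)-t(d_i-1+p_i)$. This outcome has effects $\tau_i-t$, and $(d_i-p_i)Y_i^t(d)/v_i=\psi_i-t$ for both values of $d_i$.

Let $E$ be the set of assignments at which $\sum_ia_i(\psi_i-t)>z\big(\sum_ia_i^2(\psi_i-t)^2\big)^{1/2}$. Suppose $\mathbb P(E)>\alpha/2$. Lemma A.1, with $K$ the ball of radius $r$, gives a distribution $\lambda$ on $E$ with mean $q=p+x$, where $\|x\|\le r$. Define

$$
s_i=q_i(1-p_i)^2+(1-q_i)p_i^2=q_i(1-q_i)+x_i^2=v_i+(1-2p_i)x_i.
$$

Then $s_i\ge\pi^2$. For $d\in E$, let $\xi_i=x_i(d_i-p_i)/s_i$, so that $\|\xi\|\le r(1-\pi)/\pi^2=z$. The identity $(d_i-p_i)^2=v_i+(1-2p_i)(d_i-p_i)$ gives

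$$
(1-\xi_i)\frac{d_i-p_i}{v_i}=\frac{d_i-q_i}{s_i}.
$$

By the Cauchy–Schwarz inequality, every $d\in E$ satisfies

$$
0<\sum_i(1-\xi_i)\,a_i(\psi_i-t)=\sum_i\frac{a_i}{s_i}(d_i-q_i)Y_i^t(d).
$$

Averaging over $\lambda$ and using (A.1) yields $\sum_iw_i(\tau_i-t)>0$, where

$$
w_i=\frac{a_i}{a_{\max}}\cdot\frac{q_i(1-q_i)}{s_i}=\frac{a_i}{a_{\max}}\Big(1-\frac{x_i^2}{s_i}\Big)\in[0,1].
$$

Since $|w|\ge n/a_{\max}-\|x\|^2/\pi^2\ge m$, it follows that $t<\overline\tau_m$.

Thus upward rejection at $\overline\tau_m$ has probability at most $\alpha/2$. By symmetry, so does downward rejection at $\underline\tau_m$. The connectedness argument in part 2 of Theorem 3.1 then shows that $C_a$ meets $[\underline\tau_m,\overline\tau_m]$ with probability at least $1-\alpha$. ∎
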